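# Sharp Efficiency Bounds For One-Shot Distributed Location Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $m$ machines holds one sample from a location family and sends one of $K$ symbols to a coordinator, with no interaction. Rounded fractional parts of the samples give mean squared error $O(1/m)$ for the Gaussian distribution (Braverman et al. [2]) and for the Cauchy distribution (Jin [8]). We ask how quickly the error can approach the Cramér–Rao bound as $K$ grows, and whether any message does better than a fractional part.

The least possible relative excess is asymptotic to $\pi\sqrt7/(3K)$ for the Cauchy distribution and to $\frac43K^{-2}\log K$ for the Gaussian. Fractional parts attain both, and the Cauchy distribution needs asymptotically twice as many bits for the same efficiency. We also find the sharp constant for general power tails, and for the Gaussian in every dimension, where it involves the sphere packing density. Finally, every density on the line with finite Fisher information has excess at least $1/(480K^2)$, and this order cannot be improved.

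## 1 Problem Setup

Let $f$ be a known density on $\mathbb R^d$. Machine $i\in\{1,\dots,m\}$ receives $X_i=\theta+Z_i$, where the $Z_i$ are independent with density $f$. The unknown $\theta$ lies in $[-U_m,U_m]^d$, where $U_m\to\infty$ and, as in [8], $U_m\le\mathrm{poly}(m)$.

Let $s=\nabla f/f$, with $s=0$ where $f=0$, and let $I=\int|s|^2f$. When $d=1$ we assume that $f$ is absolutely continuous and $I<\infty$. When $d\ge2$, $f$ is the standard Gaussian. In both cases the Cramér–Rao bound for the unquantized samples is $d^2/(mI)$.

An *encoder* with $K\ge2$ symbols is a tuple $q=(q_1,\dots,q_K)$ of nonnegative measurable functions summing to $1$. On input $x$ it sends $y$ with probability $q_y(x)$. In a *one-shot protocol*, each machine applies an encoder to its sample and the coordinator outputs $\hat\theta$. The encoders may differ between machines and may depend on shared randomness. Let $\mathcal R_{m,K}$ be the infimum of $\sup_\theta\mathbb E|\hat\theta-\theta|^2$ over such protocols. The *excess* is
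$$\mathcal E_K(f)=\lim_{m\to\infty}\frac{mI}{d^2}\,\mathcal R_{m,K}-1 .$$
All statements below hold for both the lower and the upper limit, so we do not need the limit to exist.

The *fractional-part encoder* of period $P$ sends $\lfloor K\{x/P\}\rfloor$, where $\{x\}=x-\lfloor x\rfloor$. Its two sources of error pull in opposite directions: a large $P$ makes the rounding coarse, while a small $P$ confuses samples that lie a period apart. Our question is whether an arbitrary encoder can escape this tradeoff. Theorems 5.1 and 6.1 show that, to leading order, it cannot for Gaussian or power tails on the line. Theorem 5.1 also gives the answer in higher dimensions, and Theorem 4.3 covers arbitrary densities.

## 2 Existing Literature

The protocols of Braverman et al. [2] and Jin [8] determine the order of the error, and at that level the Gaussian and Cauchy distributions look alike. Cai and Wei [4] find the optimal order for Gaussians under general budgets. Lau and Scarlett [11] and Miao [14] do so for one-bit protocols under moment assumptions.

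Constants have been studied for one-bit messages. Kipnis and Duchi [9], for a restricted class of encoders, and Kumar and Vatedka [10], for arbitrary encoders, show that one-shot protocols are less efficient than interactive ones for various log-concave densities.

The limit $K\to\infty$ is classical when the quantizer may be tuned to $\theta$, which requires interaction; see Poor [15] and Cabral Farias and Brossier [3]. The latter find an information loss of order $K^{-2}$ for both the Gaussian and the Cauchy distribution. The difference between the two distributions in our results therefore comes from the lack of interaction. Identity (1) below is standard in this literature; see also Barnes, Han and Özgür [1].

For Gaussian noise, our loss functional is the distortion of a fixed-rate quantizer with side information at the decoder. Nested lattice quantizers for that problem were developed in [16, 18] and analyzed at high rate by Liu et al. [13] and Ling, Gao and Belfiore [12]. Those analyses split the distortion into a rounding term and a confusion term, and our upper bounds follow them. They concern lattice schemes only. Our main contribution is the matching lower bounds over all encoders, including randomized and aperiodic ones, which we have not found in earlier work.

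## 3 Periodic Estimation Protocol

For an encoder $q$, the symbol probabilities and the Fisher information matrix are
$$p_y(\theta)=\int q_y(x)f(x-\theta)\,dx,\qquad J_q(\theta)=\sum_{y:\,p_y(\theta)>0}\frac{\nabla p_y\nabla p_y^{\top}}{p_y}(\theta).$$

In this section $f$ is positive and $C^2$, with integrable first and second derivatives, and $q$ is periodic with respect to a full-rank lattice $\Gamma$. After unused symbols are deleted, each $p_y$ is positive, periodic and $C^2$. Let $\bar J$ be the average of $J_q$ over a period. The *average loss* of $q$ is $\bar\lambda=I-\operatorname{tr}\bar J$.

Phase 1 finds a rough estimate by the familiar method of phase unwrapping. Let $\varphi_k$ be the characteristic function of the $k$th coordinate of $Z_i$. Choose $t_0$ so that $|\varphi_k(\xi)|\ge\frac12$ for all $k$ and $|\xi|\le2\pi/t_0$. Put $t_j=2^jt_0$, and let $j_*$ be the first index with $t_{j_*}\ge4U_m$.

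**Algorithm: Phase 1.** For each coordinate $k$:

1. For each $0\le j\le j_*$, a fresh group of $\lceil m^{3/4}\rceil$ machines send bits with mean $\frac12(1+\cos(2\pi X_{i,k}/t_j))$. A second group does the same with the sine.
2. The coordinator forms the empirical estimate of $e^{2\pi\mathrm i\theta_k/t_j}\varphi_k(2\pi/t_j)$ and divides it by $\varphi_k(2\pi/t_j)$. The argument of the result gives an estimate $u_j$ of $\theta_k$ modulo $t_j$.
3. Starting at $0$, for $j=j_*,\dots,0$, it moves to the nearest representative of $u_j$. The final value, clipped to $[-U_m,U_m]$, is $\gamma_k$.

This leaves $n=m-o(m)$ machines. Fix a sequence of shifts $v_1,v_2,\dots$ that is equidistributed modulo $\Gamma$. Phase 2 is Le Cam's one-step correction.

**Algorithm: Phase 2.**

1. The $i$th remaining machine applies $q$ to $X_i+v_i$ and sends the symbol $Y_i$.
2. With $H=\frac1n\sum_iJ_q(\gamma+v_i)$, the coordinator returns
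$$\hat\theta=\gamma+H^{-1}\frac1n\sum_i\nabla\log p_{Y_i}(\gamma+v_i).$$

No message depends on $\gamma$, so the two phases run simultaneously.

## 4 General Analysis

We first express the error through a functional of the encoder. We then bound that functional for every density, and prepare three lemmas for the sharp results.

### 4.1 The Loss Functional

For a measure $\nu$ on $\mathbb R^d$, define
$$\lambda_\nu(\theta)=\min_{a\in\mathbb R^d}\int|s(x-\theta)-a|^2f(x-\theta)\,\nu(dx),\qquad\mathcal L(\nu)=\int\lambda_\nu(\theta)\,d\theta .$$
We identify a function $g\ge0$ with the measure $g\,dx$. Expanding the square gives
$$\operatorname{tr}J_q(\theta)=I-\sum_y\lambda_{q_y}(\theta).\tag{1}$$

As a minimum of linear functionals, $\lambda_\nu$ is *superadditive* in $\nu$, for integrals of measures as well as for sums. Hence $\mathcal L$ is superadditive and monotone. It is also translation invariant.

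For sums there is an exact formula. Let $\nu=\sum_j\nu_j$, let $p_j=\int f(x-\theta)\,\nu_j(dx)$, and let $a_j$ be the minimizer for $\nu_j$, which is a weighted mean of $s(x-\theta)$. The law of total variance gives
$$\lambda_\nu(\theta)=\sum_j\lambda_{\nu_j}(\theta)+\frac{\sum_{i<j}p_ip_j|a_i-a_j|^2}{\sum_jp_j}.\tag{2}$$
We will also use that, for a measure $\mu$ of mass $w$,
$$\min_a\int|h-a|^2d\mu=\frac1{2w}\iint|h(x)-h(x')|^2\,\mu(dx)\,\mu(dx').\tag{3}$$

The least loss per unit volume on a cube of side $T$ is
$$\ell_K(T)=T^{-d}\inf_q\sum_y\mathcal L\big(q_y1_{[0,T)^d}\big).$$

### 4.2 Expected Mean Squared Error Derivation

**Theorem 4.1.** *In the setting of Section 3, if $\bar\lambda<I/d$, then $\mathcal E_K\le\bar\lambda/(I-d\bar\lambda)$.*

*Proof.* By Hoeffding's inequality, outside an event of probability $e^{-\Omega(m^{1/12})}$, each $u_j$ is within $t_jm^{-1/3}$ of $\theta_k$ modulo $t_j$. If so, and $m$ is large, induction shows that the value held before step $j$ is within $t_j/4$ of $\theta_k$. The correct representative is then chosen at every step. Since $U_m\le\mathrm{poly}(m)$, we get $\mathbb E|\gamma-\theta|^4=O(m^{-4/3})$ uniformly in $\theta$.

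Encoding cannot increase Fisher information, so $(I/d)\mathrm{Id}-\bar J$ is positive semidefinite. Its trace is $\bar\lambda$. Therefore $\bar J$ is invertible, and
$$\operatorname{tr}\bar J^{-1}\le\frac{d^2}{I}\Big(1+\frac{\bar\lambda}{I-d\bar\lambda}\Big).$$
By equidistribution and uniform continuity, $H\to\bar J$ uniformly in $\gamma$.

Condition on $\gamma$, and expand $p_y(\theta+v_i)$ about $\gamma+v_i$. The $i$th summand of Phase 2 has mean $J_q(\gamma+v_i)(\theta-\gamma)+O(|\theta-\gamma|^2)$ and second moment matrix $J_q(\gamma+v_i)+O(|\theta-\gamma|)$. The summands are independent, so
$$\mathbb E\big[|\hat\theta-\theta|^2\mid\gamma\big]\le O(|\theta-\gamma|^4)+\frac{\operatorname{tr}H^{-1}+O(|\theta-\gamma|)}{n}.$$
The expectation of the right side is $(\operatorname{tr}\bar J^{-1}+o(1))/m$. ∎

**Theorem 4.2.** *For every $T>0$, $\mathcal E_K\ge\ell_K(T)/I$.*

*Proof.* Fix a $C^1$ density $\psi_1$ supported in $[-1,1]^d$ with finite Fisher information, and give $\theta$ the prior $\psi(\theta)=U_m^{-d}\psi_1(\theta/U_m)$. Condition on the shared randomness, so that machine $i$ has a fixed encoder $q^i$. The van Trees inequality [6] states that
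$$\mathbb E|\hat\theta-\theta|^2\ge\frac{d^2}{\sum_i\int\psi\operatorname{tr}J_{q^i}+\int|\nabla\psi|^2/\psi}.$$
The last integral tends to zero. By (1), it is enough to show that $\int\psi\sum_y\lambda_{q_y}\ge\ell_K(T)-o(1)$ as $m\to\infty$, uniformly in $q$.

Tile space by the cubes $Q_z=z+[0,T)^d$, $z\in T\mathbb Z^d$. Taking $a=0$ shows that $\sum_y\lambda_{q_y1_{Q_z}}(\theta)\le g(\theta-z)$, where $g(u)=\int_{Q_0}(|s|^2f)(x-u)\,dx$ is integrable. By superadditivity,
$$\int\psi\sum_y\lambda_{q_y}\ge\ell_K(T)\,T^d\sum_z\psi(z)-\int g(u)\sum_z|\psi(z+u)-\psi(z)|\,du .$$
The Riemann sum $T^d\sum_z\psi(z)$ tends to $1$. The sum inside the last integral is uniformly bounded and tends to $0$ for each $u$. Dominated convergence finishes the proof. ∎

### 4.3 A Bound For Every Density

With interaction, one bit can be fully efficient, as it is for the Laplace density [3, 9]. We show that without interaction no finite alphabet is fully efficient for any density. The following lemma is proved in Appendix A.

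**Lemma 4.1.** Let $Q$ be a bounded interval, let $h\in L^2(Q)$ have mean zero, and put $D(t)=\int_{Q\cap(Q-t)}(h(z+t)-h(z))^2dz$. For $\tau>0$, the set $E=\{0\le t\le|Q|/2:D(t)\le\tau\}$ satisfies
$$|E|^2\int_Qh^2\le5\tau|Q|^2 .$$

**Theorem 4.3.** *For every $K\ge2$, with the infimum over all densities on $\mathbb R$ with finite Fisher information,*
$$\frac1{480K^2}\le\inf_f\mathcal E_K(f)\le\Big(\frac{\pi/K}{\sin(\pi/K)}\Big)^2-1<\frac6{K^2}.$$

*Proof.* The density $f$ is continuous and vanishes at infinity. For $u>0$, each component $Q$ of $\{f>u\}$ is a bounded interval with $f=u$ at both ends. Since $s=(\log f)'$, it follows that $\int_Qs=0$.

Define $\mathcal L_Q$ like $\mathcal L$, with the same $s$ but with the weight $f$ replaced by $1_Q$. Since $f=\int_0^\infty\sum_Q1_Q\,du$, we have
$$\mathcal L\ge\int_0^\infty\sum_Q\mathcal L_Q\,du,\qquad I=\int_0^\infty\sum_Q\int_Qs^2\,du.\tag{4}$$

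Let $0\le g\le1$ have mass $w>0$ and be supported in an interval of length $|Q|/2$. Put $\alpha(t)=w^{-1}\int g(x)g(x+t)\,dx$. Then $0\le\alpha\le1$ and $\int_0^{|Q|/2}\alpha=w/2$. Apply (3) to the measure $1_Q(x-\theta)g(x)\,dx$, whose mass is at most $w$, and integrate over $\theta$. With $D$ as in Lemma 4.1 for $h=s$, this gives
$$\mathcal L_Q(g)\ge\int_0^{|Q|/2}\alpha(t)D(t)\,dt .$$
By the lemma, the increasing rearrangement of $D$ on $[0,|Q|/2]$ is at least $t^2\int_Qs^2/(5|Q|^2)$. Integrating it over $[0,w/2]$ yields
$$\mathcal L_Q(g)\ge\frac{w^3}{120|Q|^2}\int_Qs^2 .$$

The interval $[0,T)$ contains $\lfloor2T/|Q|\rfloor$ disjoint blocks of length $|Q|/2$. In each block, the masses $w_y$ of the $K$ symbols satisfy $\sum_yw_y^3\ge|Q|^3/(8K^2)$. By superadditivity,
$$\frac1T\sum_y\mathcal L_Q(q_y1_{[0,T)})\ge\Big(1-\frac{|Q|}{2T}\Big)_+\frac{\int_Qs^2}{480K^2}.$$
Insert this in (4), let $T\to\infty$, and apply Theorem 4.2. This proves the lower bound.

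For the upper bound, take $f(x)\propto(1+a\cos2\pi x)e^{-x^2/2\sigma^2}$ with $0<a<1$, and the fractional-part encoder of period $1$. Let $\kappa=\sin(\pi/K)/(\pi/K)$. Let $F(a)=4\pi^2(1-\sqrt{1-a^2})$, which is the Fisher information of $1+a\cos2\pi x$ on $\mathbb R/\mathbb Z$.

As $\sigma\to\infty$, each $Kp_y$ converges in $C^1$ to a translate of $1+a\kappa\cos2\pi\theta$. Thus $\bar J\to F(a\kappa)$, while $I\to F(a)$. Theorem 4.1 gives $\mathcal E_K\le I/\bar J-1$, and $F(a)/F(a\kappa)\to\kappa^{-2}$ as $a\to0$. Finally $\kappa^{-2}-1\le(\pi^2-4)/K^2$, because $\sin^{-2}x-x^{-2}$ increases on $(0,\pi/2]$. ∎

### 4.4 Cells and Clusters

**Definition 4.1.** The density $f$ is *regular* if it is a positive nonincreasing function of $|x|$, and $\log f$ is $C^3$ with bounded second and third derivatives.

From now on $f$ is regular, so Section 3 applies. Let $A=\frac1d\int\|\nabla s\|_F^2f$. By symmetry, $\int|(\nabla s)v|^2f=A|v|^2$ for every vector $v$.

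Let $f_\eta^+(z)$ and $f_\eta^-(z)$ be the maximum and minimum of $f$ within distance $\eta$ of $z$. Both tend to $f$ in $L^1$ as $\eta\to0$. Define
$$V_\eta(t)=\int\frac{f_\eta^+(z)f_\eta^+(z+t)}{f_\eta^+(z)+f_\eta^+(z+t)}\sup_{|u|,|u'|\le\eta}|s(z+u)-s(z+t+u')|^2\,dz .$$
By (2), $V_0(t)=\mathcal L(\delta_0+\delta_t)$. This is the price of giving the same symbol to two points that differ by $t$. We write $o_\eta(1)$ for a quantity bounded by a function of $\eta$ that tends to zero with $\eta$.

**Lemma 4.2.** If $\nu$ is finite and its support has diameter at most $\eta$, then
$$\mathcal L(\nu)=(A+o_\eta(1))\min_b\int|x-b|^2\,\nu(dx).$$

*Proof.* Fix $x_0$ in the support and put $z=x_0-\theta$. On the support, $f(x-\theta)$ lies between $f_\eta^-(z)$ and $f_\eta^+(z)$, and
$$|s(x-\theta)-s(x'-\theta)|^2=|\nabla s(z)(x-x')|^2+O(\eta)|x-x'|^2 .$$
Replace the weight by either bound, apply (3) with $\mu=\nu$, and integrate over $z$. ∎

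**Lemma 4.3.** Consider a periodic encoder that partitions space into cells $W_i$ of diameter at most $\eta$, finitely many per period, and gives each cell a symbol. Choose points $x_i\in W_i$ periodically. Let $M_2$ be the spatial average of the squared distance from a point to the centroid of its cell. Let $\Sigma=\max_i\sum_jV_\eta(x_j-x_i)$, where $j$ runs over the other cells with the same symbol as $W_i$. Then
$$\bar\lambda\le(A+o_\eta(1))M_2+\Sigma .$$
If all cells have the same volume, $\Sigma$ may be replaced by $\Sigma/2$.

*Proof.* Apply (2) to the cells of each symbol. Lemma 4.2 handles the first sum. In the second, the term of a pair $i,j$ is at most $\frac{p_ip_j}{p_i+p_j}|a_i-a_j|^2$. This fraction increases in $p_i$ and $p_j$, and $p_i\le|W_i|f_\eta^+(x_i-\theta)$. So the term integrates to at most $\max(|W_i|,|W_j|)V_\eta(x_j-x_i)$. Charge it to the larger cell, or half to each if their volumes agree, and average over a period. ∎

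The next lemma shows that any encoder with small loss must have roughly this form.

**Lemma 4.4.** Let $0\le g\le1$ be supported in a cube, let $R\ge3\eta>0$, and suppose $V_0(t)\ge v>0$ whenever $\eta\le|t|\le R+2\eta$. After removing mass at most $2\mathcal L(g)/v$ from $g$, what remains is a finite sum of nonnegative functions, called *clusters*, whose supports have diameter at most $3\eta$ and mutual distances greater than $R$.

*Proof.* Cut the cube into finitely many pieces of diameter at most $\eta$. Whenever two pieces at distance in $[\eta,R]$ both carry positive mass, remove the smaller mass $w$ from both, by scaling the function on each. Every step empties a piece, so the process ends.

If $\mu$ and $\mu'$ are the measures removed in one step, then
$$\mu+\mu'=\frac1w\iint(\delta_x+\delta_{x'})\,\mu(dx)\,\mu'(dx').$$
Superadditivity gives $\mathcal L(\mu+\mu')\ge wv$. Summing over the steps bounds the removed mass.

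Any two surviving pieces are at distance less than $\eta$ or greater than $R$. Since $R\ge3\eta$, the first of these relations is transitive. Its classes give the clusters. ∎

In the next two sections, $o(1)$ refers to $K\to\infty$ with the auxiliary parameters fixed, uniformly over encoders.

## 5 Normal Distribution Analysis

Two geometric constants enter. Zador's theorem [7, Theorem 6.2] states that
$$G_d=\frac1d\lim_{N\to\infty}N^{2/d}\min_{|\mathcal C|\le N}\int_{[0,1]^d}\operatorname{dist}(x,\mathcal C)^2\,dx$$
exists and is positive. Let $\rho_d$ be the limit, as $T\to\infty$, of $T^{-d}$ times the largest number of points in $[0,T]^d$ with mutual distances at least $1$. Equivalently, $\rho_d$ is the optimal sphere packing density divided by the volume of a ball of diameter $1$. It is known [5, 7] that
$$G_1=\tfrac1{12},\qquad\rho_1=1,\qquad G_2=\tfrac5{36\sqrt3},\qquad\rho_2=\tfrac2{\sqrt3}.$$

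**Theorem 5.1.** *For the standard Gaussian on $\mathbb R^d$, as $K\to\infty$,*
$$\mathcal E_K\sim\frac{16\,G_d}{d}\cdot\frac{\log K}{(\rho_dK)^{2/d}} .$$
*For $d=1$ this is $\frac43K^{-2}\log K$, and fractional-part encoders attain it. For $d=2$ it is $\frac59K^{-1}\log K$.*

*Proof.* Here $s(x)=-x$, $A=1$ and $I=d$. Put $R_K=4\sqrt{(\log K)/d}$, so that $e^{-R_K^2/8}=K^{-2/d}$. By Theorems 4.1 and 4.2, we must show that the optimal loss per unit volume is asymptotic to
$$dG_dR_K^2(\rho_dK)^{-2/d}.\tag{5}$$

*Lower bound.* Fix small $\varepsilon,\eta>0$, and put $R=(1-\varepsilon)R_K$ and $T=K$. Consider an encoder on $[0,T)^d$. We may assume that its total loss is at most $T^d$ times (5). If $\bar\Phi$ denotes the standard normal tail, then
$$V_0(t)\ge\tfrac12|t|^2\int\min(f(z),f(z+t))\,dz=|t|^2\,\bar\Phi(|t|/2).$$
So Lemma 4.4 applies to each symbol with $v=K^{-2(1-\varepsilon)^2/d-o(1)}$, and removes total mass $o(T^d)$. The sum $g$ of all clusters of all symbols therefore satisfies $g\le1$ and $\int g=(1-o(1))T^d$.

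Each symbol has at most $(\rho_d+o(1))(T/R)^d$ clusters. For large $K$, the set $\mathcal C$ of all cluster centroids thus has at most $N=\lceil(1+\varepsilon)\rho_dK(T/R)^d\rceil$ points. By superadditivity and Lemma 4.2, the total loss is at least
$$(1-o_\eta(1))\int g(x)\operatorname{dist}(x,\mathcal C)^2\,dx .$$

Add a grid of at most $\varepsilon N$ points to $\mathcal C$, obtaining a set $\mathcal C'$ within $O_\varepsilon(TN^{-1/d})$ of every point of the cube. Then
$$\begin{aligned}\int g\operatorname{dist}(\cdot,\mathcal C)^2&\ge\int_{[0,T)^d}\operatorname{dist}(\cdot,\mathcal C')^2-o(T^{d+2}N^{-2/d})\\&\ge(dG_d-o(1))\,T^{d+2}\big((1+\varepsilon)N\big)^{-2/d}.\end{aligned}$$
Divide by $T^d$, let $K\to\infty$, and then let $\varepsilon,\eta\to0$. This gives (5).

*Upper bound.* Fix $\varepsilon>0$. Repeat a nearly optimal packing of a large cube periodically, leaving unit gaps, then scale it up and round to integers. This produces a set $\{z_1,\dots,z_k\}+L\mathbb Z^d\subset\mathbb Z^d$, with $k$ points per period and mutual distances at least $\delta$, where
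$$\delta\ge\sqrt d/\varepsilon,\qquad k(\delta/L)^d\ge(1-\varepsilon)\rho_d .$$
The numbers $k,L,\delta$ do not depend on $K$.

Tile space by boxes of side $b=(1+\varepsilon)R_K/(\delta-\sqrt d)$, indexed by $\mathbb Z^d$. Let $N=k\lfloor K/L^d\rfloor$. Divide every box in the same way into at most $N$ cells, namely the Voronoi cells of an optimal quantizer with $N-\lfloor\sqrt N\rfloor$ points together with a grid of at most $\sqrt N$ points. The grid makes the cell diameters $O(bN^{-1/(2d)})=o(1)$. Moreover
$$M_2\le(dG_d+o(1))\,b^2N^{-2/d},$$
which is at most $1+O(\varepsilon)+o(1)$ times (5).

Label the cells of a box by pairs $(i,j)$ with $i\le\lfloor K/L^d\rfloor$ and $j\le k$. Give cell $(i,j)$ of box $z$ the symbol $(i,\ z-z_j\bmod L)$. This uses at most $K$ symbols. The cells of one symbol lie in distinct boxes, whose indices belong to a translate of the packing. They are therefore at least $(1+\varepsilon)R_K$ apart. For $\eta\le1$ and large $|t|$,
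$$V_\eta(t)\le2(|t|+2)^2\int_{|z|\ge|t|/2}f_1^+(z)\,dz\le e^{-|t|^2/8+O(|t|)} .$$
Summing over a separated set gives $\Sigma\le K^{-2(1+\varepsilon)^2/d+o(1)}$, which is negligible. Apply Lemma 4.3 and let $\varepsilon\to0$.

For $d=1$, the fractional-part encoder with $P=(1+\varepsilon)R_K$ has $M_2=P^2/(12K^2)$ and the same bound on $\Sigma$. ∎

The protocols of [2, 8] handle higher dimensions, where applicable, one coordinate at a time. With $\lfloor K^{1/d}\rfloor$ symbols per coordinate, the best protocol of that kind has excess asymptotic to $\frac4{3d}K^{-2/d}\log K$. This is larger than the optimum by the factor $\rho_d^{2/d}/(12G_d)$, which equals $6/5$ in the plane. The factor grows at least linearly in $d$, since $G_d\le1/12$ and $1/\rho_d$ is at most the volume of the unit ball.

## 6 Cauchy Distribution Analysis

With heavy tails, the confusion term has the same order as the rounding term, and we must also show that equal cells at equal spacings are best. We treat all power tails at once.

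Let $d=1$, let $f$ be regular, and suppose that for some $c>0$ and $r>1$,
$$f(x)\sim c|x|^{-r},\qquad s(x)=O(1/|x|)\qquad\text{as }|x|\to\infty .$$
Every Student $t$ density qualifies. Define
$$S=\int s(x)^2dx,\qquad B=2\zeta(r)cS,\qquad\beta=\frac{2r}{r+2},\qquad C_*=\min_{u>0}\Big(\frac{Au^2}{12}+\frac B{u^r}\Big),$$
and let $u_*$ be the minimizer.

**Lemma 6.1.** Let $S_\eta=\int\sup_{|u|\le\eta}s(z+u)^2dz$. For fixed $\eta\ge0$, we have $V_\eta(t)\sim2cS_\eta t^{-r}$ as $t\to\infty$. For fixed $\varepsilon>0$ and all large $R$, we have $V_0\ge cSR^{-r}$ on $[\varepsilon,R]$.

*Proof.* By the symmetry $z\mapsto-t-z$, $V_\eta(t)$ is twice the integral over $z\ge-t/2$. On that range, $t^r$ times the fraction in the integrand is bounded, and it tends to $c$ pointwise. Also, $\sup_{|u'|\le\eta}|s(z+t+u')|$ tends to zero in $L^2$ on that range. Dominated convergence gives the first claim.

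The function $V_0$ is lower semicontinuous by Fatou's lemma. It is positive away from $0$ because $s$ is not periodic. So it has a positive minimum on each compact subset of $(0,\infty)$, and the second claim follows from the first. ∎

**Theorem 6.1.** *As $K\to\infty$, $\mathcal E_K\sim(C_*/I)K^{-\beta}$. The fractional-part encoder of period $u_*K^{2/(r+2)}$ attains this.*

*Proof.* Put $P=K^{2/(r+2)}$ and $\Delta=P/K$, so that $\Delta^2=P^{-r}=K^{-\beta}$.

*Upper bound.* Fix $\eta>0$. By Lemmas 4.3 and 6.1, for large $K$ the stated encoder has
$$\bar\lambda\le(A+o_\eta(1))\frac{(u_*\Delta)^2}{12}+\sum_{k\ge1}V_\eta(ku_*P)=\big(C_*+o_\eta(1)+o(1)\big)K^{-\beta},$$
since $S_\eta\to S$ as $\eta\to0$. Apply Theorem 4.1.

*Lower bound.* Fix a small $\varepsilon>0$ and put $T=K$, so that $P=o(T)$. Consider an encoder on $[0,T)$. We may assume that its total loss is at most $C_*K^{-\beta}T$. Below, $A',S',B',C'$ depend only on $f$ and $\varepsilon$, and tend to $A,S,B,C_*$ as $\varepsilon\to0$.

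*Step 1: clusters of comparable mass.* Apply Lemma 4.4 to each symbol with $\eta=\varepsilon$ and $R=\varepsilon P$. By Lemma 6.1 we may take $v=cS(2\varepsilon P)^{-r}$, so the total mass removed is $O(\varepsilon)T$.

Each symbol has at most $2T/(\varepsilon P)$ clusters. Those of mass below $\varepsilon^2\Delta$ therefore weigh at most $2\varepsilon T$ over all symbols.

A cluster of mass $w$ has density at most $1$, so its second moment about any point is at least $w^3/12$. By Lemma 4.2, its loss is at least $A'w^3/12$. Hence clusters of mass above $\Delta/\varepsilon$ weigh $O(\varepsilon^2)T$ in total.

Discard both kinds. The remaining clusters have masses in $[\varepsilon^2\Delta,\Delta/\varepsilon]$ and total mass $(1-O(\varepsilon))T$.

*Step 2: the loss of one symbol.* Choose a point in each of its remaining clusters. Call these points $x_1<\dots<x_N$, and let $w_1,\dots,w_N$ be the masses. We apply (2) to these clusters at $\theta=x_i-z$, where $|z|\le1/\varepsilon$. Uniformly in $i$, $z$ and $j\ne i$,
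$$p_i=\Omega_\varepsilon(\Delta),\qquad a_i=s(z)+O(\varepsilon),\qquad p_j=(c+o(1))\,w_j|x_j-x_i|^{-r},\qquad a_j=o(1).$$
The points are $\varepsilon P$-separated, so $\sum_{j\ne i}p_j=O_\varepsilon(\Delta P^{-r})=o(p_i)$. The last term of (2) is therefore at least $(1-o(1))\sum_{j\ne i}p_j(a_i-a_j)^2$.

For large $K$, the function $a_i-a_j$ is within $O(\sqrt\varepsilon)$ of $s(z)$ in $L^2[-1/\varepsilon,1/\varepsilon]$. The ranges of $\theta$ for different $i$ are disjoint. Integrating over them and adding the first sum of (2), we find that the symbol has loss at least
$$\sum_jw_j\Big(\frac{A'}{12}w_j^2+cS'\sum_{i\ne j}|x_i-x_j|^{-r}\Big).\tag{6}$$

*Step 3: equal spacing is best.* We adapt the convexity argument for one-dimensional particle systems; compare Ventevogel [17]. Let $M=\lceil1/\varepsilon\rceil$ and $\zeta_M=\sum_{k=1}^Mk^{-r}$. Call $j$ *interior* if $M<j\le N-M$. The other clusters, over all symbols, have mass at most $2MK\Delta/\varepsilon=o(T)$.

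For interior $j$, define the local period
$$P_j=\frac1{2\zeta_M}\sum_{0<|k|\le M}|k|^{-r}\,\frac{|x_{j+k}-x_j|}{|k|}.$$
Jensen's inequality gives $\sum_{i\ne j}|x_i-x_j|^{-r}\ge2\zeta_MP_j^{-r}$. Each gap between consecutive points is counted at most $|k|$ times in $\sum_j|x_{j+k}-x_j|$, so $\sum_jP_j\le T$.

Put $u=P_j(w_j/P_j)^{2/(r+2)}$. The bracket in (6) is at least
$$\frac{A'}{12}w_j^2+B'P_j^{-r}=\Big(\frac{w_j}{P_j}\Big)^{\beta}\Big(\frac{A'u^2}{12}+\frac{B'}{u^r}\Big)\ge C'\Big(\frac{w_j}{P_j}\Big)^{\beta}.$$

Now sum over the interior clusters of all $K$ symbols, for which $\sum P_j\le KT$. By Hölder's inequality, the total loss is at least
$$C'\sum\frac{w_j^{1+\beta}}{P_j^\beta}\ge C'\,\frac{(\sum w_j)^{1+\beta}}{(\sum P_j)^\beta}\ge C'(1-O(\varepsilon))\,TK^{-\beta}.$$
Apply Theorem 4.2, let $K\to\infty$, and then let $\varepsilon\to0$. ∎

**Corollary 6.1.** For the standard Cauchy distribution,
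$$\mathcal E_K\sim\frac{\pi\sqrt7}{3K},$$
and the fractional-part encoder of period $(8\pi K/\sqrt7)^{1/2}$ is asymptotically optimal.

*Proof.* Here $r=2$ and $c=1/\pi$. Substitute $x=\tan\phi$, so that $\phi$ is uniform on $(-\pi/2,\pi/2)$. Then $s=-\sin2\phi$ and $s'=-\cos2\phi\,(1+\cos2\phi)$. This gives $I=\frac12$, $A=\frac78$ and $S=2\pi$. Hence $B=2\pi^2/3$, $C_*=2\sqrt{AB/12}=\pi\sqrt7/6$, and $u_*^4=12B/A=64\pi^2/7$. ∎

In terms of bits, coming within a factor $1+\varepsilon$ of the Cramér–Rao bound takes $\log_2(1/\varepsilon)+O(1)$ bits per machine for the Cauchy distribution. For the Gaussian on the line it takes $\frac12\log_2(1/\varepsilon)+\frac12\log_2\log(1/\varepsilon)+O(1)$. By Theorem 4.3, no density on the line with finite Fisher information can do with fewer than $\frac12\log_2(1/\varepsilon)-5$.

## Appendices

### A Proof of Lemma 4.1

By scaling, take $Q=[0,1]$. The function $D$ is continuous and $D(0)=0$, so $E$ is compact and has positive measure. Let $b=\max E$, so that $|E|\le b\le\frac12$.

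Let $t\in E$. Compare $h(z)$ with $h(z+b-t)$ through $h(z+b)$ when $z\le1-b$, and through $h(z-t)$ otherwise. Each of the two ranges contributes at most $2D(b)+2D(t)$, so $D(b-t)\le8\tau$.

Let $N=\lfloor1/b\rfloor$ and $Q_j=[(j-1)b,jb)$ for $1\le j\le N$. Let $h_j$ be the $b$-periodic extension of $h|_{Q_j}$, and let $\mu_j$ be its mean. For $t\in E$,
$$\sum_j\int_{Q_j}(h_j(z+t)-h_j(z))^2dz\le D(t)+D(b-t)\le9\tau .$$

Put $x=|E|/b$. For every integer $k\ne0$, rearrangement gives
$$\frac1{|E|}\int_E|e^{2\pi\mathrm ikt/b}-1|^2dt\ge2\Big(1-\frac{\sin\pi x}{\pi x}\Big)\ge2x^2 .$$
Averaging the previous bound over $t\in E$ and using Parseval's identity, we obtain
$$\sum_j\int_{Q_j}(h-\mu_j)^2\le\frac{9\tau}{2x^2}\le\frac{9\tau}{8|E|^2}.$$

Next, $b\sum_j(\mu_{j+1}-\mu_j)^2\le D(b)\le\tau$. The $\mu_j$ therefore lie in an interval of length $\sqrt{N\tau/b}\le\sqrt\tau/|E|$. If $\mu$ is its midpoint, then
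$$\int_0^{Nb}(h-\mu)^2\le\frac{9\tau}{8|E|^2}+\frac{\tau}{4|E|^2}=\frac{11\tau}{8|E|^2}.$$

Shifting the leftover interval $[Nb,1]$ by $-b$ shows that its contribution is at most $2\tau$ plus twice this bound. Since $h$ has mean zero and $|E|\le\frac12$,
$$\int_0^1h^2\le\int_0^1(h-\mu)^2\le\frac{33\tau}{8|E|^2}+2\tau\le\frac{5\tau}{|E|^2}.\qquad∎$$
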